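# Optimal cavities for several resonances: graded layers and infinitely many interfaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Pareto minimization of the decay rates of $N$ resonances with prescribed distinct positive frequencies in a one-sided 1-D optical cavity, under the constraint $\varepsilon_1\le\varepsilon(s)\le\varepsilon_2$ on the permittivity. For $N=1$, it is known that an optimal cavity uses only the two extreme materials and has finitely many layers. We find the exact number of resonances at which each of these properties can fail. For arbitrary $\varepsilon_1<\varepsilon_2$, we derive a nonlinear eigenvalue problem for the optimal modes and prove that, for $N=2$, every optimal cavity still has finitely many layers, each either homogeneous or analytically graded. We then take a sufficiently small contrast around any mean permittivity different from that of the outer medium. In this regime we construct problems with $N=2$ whose unique global optimizer has a graded layer, and problems with any $N\ge3$ whose unique global optimizer has infinitely many layers. The graded layers persist on an open set of frequency pairs.

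## 1. Introduction

Frequency conversion in nonlinear optics calls for cavities that confine light at two or more frequencies at once [RSJJ]. Each confined oscillation is described by a quasi-normal (QN) eigenvalue, or resonance, $\omega=\alpha-i\beta$, with frequency $\alpha$ and decay rate $\beta$. The designer prescribes the frequencies and wants all the decay rates to be small.

For a single resonance, the structure of optimal cavities is well understood. Computations [KS, HBKW] produced two-valued profiles. Karabash [K1, K2] proved that an optimal one-sided cavity is a finite stack of the two extreme materials, with interfaces determined by the phase of the mode. Related results were obtained by Osting and Weinstein [OW], and earlier, for Schrödinger operators, by Harrell and Svirsky [HS]. Two-sided cavities are treated in [KLV]. In [KKV] the problem is connected with minimum-time control, and both singular arcs and chattering are excluded. In thin-film optics, the maximum principle is likewise commonly taken to mean that two-material multilayers are optimal at normal incidence [T]. That literature concerns reflection and transmission spectra, which we do not treat.

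One might therefore expect finite two-material stacks to be optimal for any finite number $N$ of resonances. This is false, and the thresholds are as follows.

- **One resonance:** two materials and finitely many layers [K1, K2].
- **Two resonances:** always finitely many layers (Theorem 7), but a layer with continuously varying permittivity can be unavoidable (Theorem 12(i)).
- **Three or more resonances:** infinitely many layers can be unavoidable (Theorem 12(ii)).

Theorem 7 holds for all material bounds. The examples of Theorem 12 require a small contrast around a mean permittivity different from the outer one. They are unique global optimizers among all measurable profiles, and their Q-factors can be arbitrarily large. We know of no earlier structure theorem for the joint optimization of several resonances.

In the language of control theory, graded layers are singular arcs, and accumulating layers are Fuller's phenomenon [F, ZB]. The thresholds come from an algebraic fact, proved in Section 3: with $N$ resonances, a singular point has order at most $N-1$. Section 4 treats points of order one. Sections 5 and 6 construct solutions of the necessary conditions with points of orders one and two. Section 7 proves their global optimality, and Section 8 assembles the main result.

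Three ideas are borrowed. The singular Gronwall argument in Section 4 is modelled on uniqueness proofs for analytic impact problems [B]. The limiting equation in Section 6 is Fuller's equation with a linear forcing. The use of primitives of the control variation in Section 7 goes back to Goh [Go].

## 2. Physical settings and the problem statement

The cavity occupies the slab $0<s<l$. It borders a perfect conductor at $s=0$ and a dielectric of permittivity $\varepsilon_\infty\ge1$ at $s=l$. With the speed of light equal to one, normally propagating modes satisfy

$$E''=-\omega^2\varepsilon E,\qquad E(0)=0,\qquad E'(l)=i\omega\sqrt{\varepsilon_\infty}\,E(l).\tag{2.1}$$

Fix $1\le\varepsilon_1<\varepsilon_2$. The family $\mathrm{Adm}$ of *admissible cavities* consists of all $\varepsilon\in L^\infty(0,l)$ with $\varepsilon_1\le\varepsilon\le\varepsilon_2$. We give it the weak-* topology, in which it is compact and metrizable.

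Let $\psi(s,z;\varepsilon)$ solve $\psi''=-z^2\varepsilon\psi$, $\psi(0)=0$, $\psi'(0)=1$. By the Arzelà–Ascoli theorem, $\psi\in C^1[0,l]$ depends continuously on $(z,\varepsilon)\in\mathbb C\times\mathrm{Adm}$. We use the following facts from [K2]. The QN eigenvalues lie in the open lower half-plane and are the zeros of

$$F(z;\varepsilon)=iz\sqrt{\varepsilon_\infty}\,\psi(l)-\psi'(l).$$

The map $F$ is analytic on $\mathbb C\times L^\infty$. At a QN eigenvalue $\omega$, one has $\psi(l)\ne0$ and

$$\partial_\zeta F(\omega;\varepsilon+\zeta h)\big|_{\zeta=0}=\frac{\omega^2}{\psi(l)}\int_0^l\psi^2h\,ds.\tag{2.2}$$

From now on $\omega=(\omega_1,\dots,\omega_N)$, where $\omega_j=\alpha_j-i\beta_j$ and $0<\alpha_1<\dots<\alpha_N$. A pair $\{\omega,\varepsilon\}$ is *admissible* if $\varepsilon\in\mathrm{Adm}$ and every $\omega_j$ is a QN eigenvalue of $\varepsilon$. We write $\tilde\omega\preceq\omega$ if $\tilde\alpha_j=\alpha_j$ and $\tilde\beta_j\le\beta_j$ for all $j$.

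An admissible pair $\{\omega,\varepsilon\}$ is *optimal* if every admissible pair $\{\tilde\omega,\tilde\varepsilon\}$ with $\tilde\omega\preceq\omega$ has $\tilde\omega=\omega$. It is *strictly optimal* if every such pair also has $\tilde\varepsilon=\varepsilon$. Thus a strictly optimal cavity is the only admissible cavity that has the given frequencies and decay rates at most $\beta_1,\dots,\beta_N$. For $N=1$, optimality is the notion used in [K2].

**Lemma 1.** *For every admissible pair $\{\omega,\varepsilon\}$ there is an optimal pair $\{\tilde\omega,\tilde\varepsilon\}$ with $\tilde\omega\preceq\omega$.*

Indeed, the admissible pairs with $\tilde\omega\preceq\omega$ form a compact set, on which one minimizes $\sum\tilde\beta_j$. ∎

An interval is a *homogeneous layer* if $\varepsilon\equiv\varepsilon_1$ or $\varepsilon\equiv\varepsilon_2$ on it. It is a *graded layer* if $\varepsilon$ agrees on it with a nonconstant function that is real analytic up to the endpoints. Equalities involving $\varepsilon$ are understood almost everywhere.

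## 3. Nonlinear eigenvalue problem for several modes

### 3.1. The switching rule

For an admissible pair and complex numbers $\gamma_j$, put

$$\lambda_j=\omega_j^2,\qquad y_j=\omega_j\psi(\cdot,\omega_j;\varepsilon),\qquad E_j=\sqrt{\gamma_j}\,y_j,$$

$$\Phi_k=\operatorname{Im}\sum_j\lambda_j^kE_j^2,\qquad \Psi_k=\operatorname{Im}\sum_j\lambda_j^k(E_j')^2,\qquad k\ge0.$$

Equation (2.1) gives

$$\Phi_k''=2\Psi_k-2\varepsilon\Phi_{k+1},\qquad \Psi_k'=-\varepsilon\Phi_{k+1}'.\tag{3.1}$$

These identities keep their form when the direction of $s$ is reversed.

**Lemma 2.** *If $\{\omega,\varepsilon\}$ is optimal, there are $\gamma_j$, not all zero, such that*

$$\varepsilon=\varepsilon_2\ \text{ where }\Phi_0>0,\qquad \varepsilon=\varepsilon_1\ \text{ where }\Phi_0<0.\tag{3.2}$$

*Proof.* Let $\mathbf F(\tilde\omega,\tilde\varepsilon)=(F(\tilde\omega_j;\tilde\varepsilon))_{j=1}^N$. The derivatives of $\mathbf F$ at $(\omega,\varepsilon)$ in directions $h\in\mathrm{Adm}-\varepsilon$ form a convex subset of $\mathbb C^N$ containing zero.

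Suppose that this set contains a simplex $S$ with zero in its interior. Choose admissible directions $h_\xi$, affine in $\xi\in S$, with derivative $\xi$. For small $\tau>0$ and $|\tilde\omega-\omega|\le\tau^2$, the map

$$\xi\mapsto\xi-\tau^{-1}\mathbf F(\tilde\omega,\varepsilon+\tau h_\xi)$$

is $O(\tau)$, so it sends $S$ into itself. By Brouwer's theorem, every $\tilde\omega$ near $\omega$ belongs to an admissible pair. This contradicts optimality.

Hence the set has a supporting hyperplane at zero. By (2.2), this means that $\int\Phi_0h\le0$ for all admissible directions, with some $\gamma\ne0$. This is (3.2). ∎

The proof allows degenerate QN eigenvalues. In the rest of Sections 3 and 4 we assume only that $\gamma\neq0$ and that (3.2) holds.

### 3.2. Zeros of the switching function

**Lemma 3.** *Let $s_0$ be a non-isolated zero of $\Phi_0$. There is an integer $p$ with $1\le p\le N-1$ such that, at $s_0$,*

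$$\Phi_k=\Phi_k'=0\ \ (k<p),\qquad \Psi_k=0\ \ (k<p-1),\qquad \Phi_p\ne0,\qquad \frac{\Psi_{p-1}}{\Phi_p}\in[\varepsilon_1,\varepsilon_2].$$

We call $p$ the *order* of $s_0$.

*Proof.* The $2N$ numbers $\lambda_j,\bar\lambda_j$ are distinct. By the Vandermonde determinant, some term of the sequence

$$\Phi_0,\ \Phi_0',\ \Phi_1,\ \Psi_0,\ \Phi_1',\ \Phi_2,\ \Psi_1,\ \Phi_2',\ \dots$$

is nonzero at $s_0$. Let the first such term be one of $\Phi_n',\Phi_{n+1},\Psi_n$.

Suppose that $\Phi_n'$ has a constant strict sign on each side of $s_0$. If $n\ge1$, the same is true of

$$\Phi_{n-1}''=-2\int_{s_0}^s\varepsilon\Phi_n'-2\varepsilon\Phi_n,$$

and hence of $\Phi_{n-1}'$. Descending to $\Phi_0'$, we find that $s_0$ is an isolated zero, a contradiction.

The supposition holds if $\Phi_n'(s_0)\neq0$. By (3.1), it also holds if $\Psi_n-u\Phi_{n+1}\ne0$ at $s_0$ for all $u\in[\varepsilon_1,\varepsilon_2]$. The only remaining case is the asserted one, with $p=n+1$.

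To bound $p$, introduce

$$P(z)=\sum_{k\ge0}\frac{\Phi_k}{z^{k+1}}=\frac1{2i}\sum_j\left(\frac{E_j^2}{z-\lambda_j}-\frac{\bar E_j^{\,2}}{z-\bar\lambda_j}\right),\qquad S(z)=\sum_{k\ge0}\frac{\Psi_k}{z^{k+1}}.$$

The double poles cancel in $D=PS-\frac14(\partial_sP)^2$. So $\Pi D$ is a polynomial in $z$, where $\Pi=\prod_j(z-\lambda_j)(z-\bar\lambda_j)$. At $s_0$,

$$D=\Phi_p\Psi_{p-1}z^{-2p-1}+O(z^{-2p-2}),\qquad z\to\infty,$$

and the leading coefficient is nonzero. Therefore $2p+1\le2N$. ∎

**Lemma 4.** *Every interval on which $\Phi_0\equiv0$ is a graded layer.*

*Proof.* Let $p$ be the least index with $\Phi_p\not\equiv0$ on the interval. By (3.1), $\Psi_{p-1}=\varepsilon\Phi_p$ and $(\Psi_{p-1}\Phi_p)'=0$. Thus $\varepsilon\Phi_p^2$ equals a constant $J>0$, and $\Phi_p$ stays away from zero. The modes solve the real analytic system

$$E_j''=-J\lambda_jE_j/\Phi_p^2,$$

so $\varepsilon=J/\Phi_p^2$ is analytic up to the endpoints.

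If $\varepsilon$ were constant, each $E_j$ would be a sum of two exponentials. The exponents $\pm2i\sqrt\varepsilon\,\omega_j$ and their conjugates are distinct and nonzero, so $\Phi_0\equiv0$ would force all $E_j$ to vanish. ∎

*Remark.* The equations of a graded layer are those of finite-gap theory. When $\Phi_0\equiv0$, (3.1) gives $P''=2S-2\varepsilon zP$ and $S'=-\varepsilon zP'$, so $D$ does not depend on $s$. Let $\mu_i(s)$ be the $2N-p-1$ roots of $\Pi P$, and let $\tau=\int\sqrt\varepsilon\,ds$. Where the roots are simple, evaluating $\Pi^2D$ at $\mu_i$ gives Dubrovin's equations [D]:

$$\Big(\frac{d\mu_i}{d\tau}\Big)^2\prod_{m\ne i}(\mu_i-\mu_m)^2=-\frac4J\,(\Pi^2D)(\mu_i).$$

**Theorem 5.** *Let $\{\omega,\varepsilon\}$ be an optimal pair. Then the layers of $\varepsilon$ cover a dense subset of $[0,l]$. The system $E_j''=-\omega_j^2\,\mathcal B(E,E')E_j$, with the boundary conditions of (2.1), has a nontrivial solution for which $\varepsilon=\mathcal B(E,E')$ almost everywhere. Here*

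$$\mathcal B=\begin{cases}\varepsilon_2,&\Phi_0>0,\\ \varepsilon_1,&\Phi_0<0,\\ \Psi_{p-1}/\Phi_p,&\Phi_0=\dots=\Phi_{p-1}=0\ne\Phi_p,\quad 1\le p\le N-1.\end{cases}$$

*Proof.* The union of $\{\Phi_0\ne0\}$ and the interior of $\{\Phi_0=0\}$ is dense. With Lemmas 2 and 4, this gives the first claim. All but countably many zeros of $\Phi_0$ have an order. On the set of zeros of order $p$ we have $\Phi_{p-1}'=0$, and hence $\Phi_{p-1}''=0$ almost everywhere. Now apply (3.1). ∎

## 4. Finitely many layers for two resonances

**Lemma 6.** *Let $s_0$ be a zero of order one. On each side of $s_0$ there is an adjacent open interval on which $\Phi_0$ either vanishes identically or has no zeros.*

*Proof.* Use $t=|s-s_0|$ as the variable on one side. All statements below concern small $t$, where $\Phi_1$ keeps its sign. Write $\Phi=\Phi_0$ and $e=\Psi_0/\Phi_1$. Then

$$\Phi''=2\Phi_1(e-\varepsilon),\qquad e'=-(\varepsilon+e)\Phi_1'/\Phi_1,\qquad \Phi(0)=\Phi'(0)=0.\tag{4.1}$$

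We use two tools. First, if $\Phi\Phi''\ge0$, then $\Phi^2$ is convex and hence nondecreasing, which proves the claim. Second, $\varepsilon\Phi=\max(\varepsilon_1\Phi,\varepsilon_2\Phi)$ is Lipschitz with derivative $\varepsilon\Phi'$. Therefore

$$V=\frac{(\Phi')^2}{4\Phi_1}+(\varepsilon-e)\Phi\quad\text{satisfies}\quad V'=-\frac{\Phi_1'}{4\Phi_1^2}(\Phi')^2-e'\Phi.\tag{4.2}$$

*The case $\varepsilon_1<e(0)<\varepsilon_2$.* If $\Phi_1<0$, then $\Phi\Phi''\ge0$. If $\Phi_1>0$, then $V$ is comparable to $(\Phi')^2+|\Phi|$, and Gronwall's inequality gives $V\equiv0$.

*The case $e(0)=\varepsilon_2$.* Put $f=e-\varepsilon_2$, $h=\varepsilon_2-\varepsilon\ge0$, and $M(t)=\int_0^t|f|$. Then $\Phi''=2\Phi_1(f+h)$. We first show that we may assume

$$\int_0^th\le CM(t).\tag{4.3}$$

If $\Phi_1<0$, then $\Phi$ is concave wherever it is negative, so once negative it cannot return to zero. Either $\Phi<0$ for all small $t>0$, and we are done, or $\Phi\ge0$. In the latter case $h=0$ where $\Phi>0$, and $h=-f$ almost everywhere where $\Phi=0$. This gives (4.3).

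If $\Phi_1>0$, put $U=V+f\Phi=(\Phi')^2/(4\Phi_1)-h\Phi$. Both terms in the last expression are nonnegative, and $U'=f\Phi'+O(U)$. Thus $|\Phi'|+\sqrt U\le CM$. Integrating the equation for $\Phi''$ gives (4.3).

Let $\hat f$ be the analogue of $f$ for the solutions with $\varepsilon\equiv\varepsilon_2$ and the same Cauchy data at $t=0$. It is analytic. By (4.3), the two sets of solutions and their first derivatives differ by $O(M)$. Hence $|f-\hat f|\le CM$, and Gronwall's inequality gives $M\le C\int_0^t|\hat f|$.

If $\hat f\equiv0$, then $f=h=0$ and $\Phi\equiv0$. Otherwise, for some $n\ge1$ and $a\ne0$,

$$M=O(t^{n+1}),\qquad f=at^n(1+O(t)).$$

If $a>0$, then $\Phi''$ has a strict sign. If $a<0$ and $\Phi_1<0$, then $\Phi\Phi''\ge0$.

Finally, let $a<0$ and $\Phi_1>0$. Where $\Phi<0$, we have $V\ge c|\Phi|$. Where $\Phi>0$, we have $V\ge|f|\Phi$, and (4.1) gives $e'=\hat f'+O(t^{n+1})$. So $|e'|\le(n/t+C)|f|$ there. By (4.2),

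$$V'\le(n/t+C)V.$$

But $0\le V=U-f\Phi=O(t^{2n+2})$. The nonincreasing function $t^{-n}\exp(-Ct)V$ thus tends to zero as $t\to0$, and $V\equiv0$.

*The case $e(0)=\varepsilon_1$* is the same, with $-\Phi$, $f=\varepsilon_1-e$, and $h=\varepsilon-\varepsilon_1$. ∎

**Theorem 7.** *For arbitrary $l$, $\varepsilon_1<\varepsilon_2$, and $\varepsilon_\infty$, every optimal cavity for two distinct positive frequencies consists of finitely many homogeneous or graded layers.*

*Proof.* By Lemma 3, every zero of $\Phi_0$ is isolated or has order one. By Lemmas 4 and 6, every point of $[0,l]$ has a neighborhood made of at most two layers. Compactness finishes the proof. ∎

For $N=1$, Lemma 3 says that all zeros are isolated. This recovers the finite two-material stacks of [K1, K2].

## 5. Switching functions of a homogeneous cavity

Let $\varepsilon_{1,2}=(1\mp\delta)\varepsilon_0$ with $\varepsilon_0\ne\varepsilon_\infty$. After rescaling $\omega$, we may assume that $\varepsilon_0=1$ and that the outer permittivity is $\nu^2$, where $0<\nu\ne1$. The QN eigenvalues of $\varepsilon\equiv1$ are simple and are given by

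$$2\omega l=m\pi-i\Gamma,\qquad \Gamma=\ln\Big|\frac{\nu+1}{\nu-1}\Big|>0.$$

The integer $m$ is odd if $\nu<1$ and even if $\nu>1$. Take a large integer $q$ of this parity, and rescale length so that $l=\pi q$. We work with the eigenvalues

$$\omega_j^0=\tfrac12(2j-1-ig),\qquad g=\Gamma/(\pi q),$$

for which $y_j=\sin\omega_j^0s$. In Sections 5–7, $N\in\{2,3\}$ and $p=N-1$.

**Lemma 8.** *For all large $q$ there are coefficients $\gamma_j^0$ and a point $s_*\in(0,l)$ such that $\Phi=\operatorname{Im}\sum\gamma^0_j\sin^2\omega_j^0s$ has the following properties.*

*(a) $\operatorname{Re}(\gamma_j^0/\omega_j^0)<0$ for all $j$.*

*(b) The point $s_*$ is a zero of multiplicity exactly $2p+1$. All other zeros in $(0,l]$ are simple.*

*(c) If $N=2$, then $\Phi''(0)<0$. If $N=3$, then $\Phi''(0)=0<\Phi^{(4)}(0)$.*

*(d) Consider the equations $\Phi^{(k)}(s_0)=0$, $0\le k\le2p$, together with $\Phi''(0)=0$ if $N=3$. Their differential in $(\gamma,s_0)$ is surjective at $(\gamma^0,s_*)$. If $N=2$, the differential in $\gamma$ alone is surjective.*

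*Proof.* Write $\gamma_j=-2(b_j+ia_j)$ with real $a_j,b_j$. Then $\Phi(s)=G(s,gs)$, where

$$G(x,\rho)=A(x)\cosh\rho+B(x)\sinh\rho-A(0),$$

$$A=\sum_ja_j\cos(2j-1)x,\qquad B=\sum_jb_j\sin(2j-1)x.$$

Property (a) reads $(2j-1)b_j>ga_j$. Fix $\rho_*=\Gamma/2$. We first find a limiting function $G$ and a point $x_*$ with four properties:

1. All $b_j$ are positive.
2. For $\rho>0$, the equations $G=G_x=0$ hold only at $(x_*,\rho_*)$, modulo $2\pi$ in $x$. There the multiplicity in $x$ is $2p+1$, and $G_\rho\ne0$.
3. $A(x)=A(0)$ only for $x\in2\pi\mathbb Z$. If $N=2$, then $A''(0)<0<A(0)$. If $N=3$, then $A''(0)=0$ and $A(0)<0<A^{(4)}(0)$.
4. The equations $\partial_x^kG(x_0,\rho_*)=0$, $0\le k\le2p$, together with $A''(0)=0$ if $N=3$, have the surjectivity property in (d) at $x_0=x_*$.

*The limiting function for $N=2$.* Take $x_*=\pi/2$, $A=\cos^3x$, and $B=(9\sin x+\sin3x)/(8\sinh\rho_*)$. Then

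$$G_x=3\cos^2x\Big(\frac{\sinh\rho}{2\sinh\rho_*}\cos x-\cosh\rho\,\sin x\Big).$$

At $x=\pm\pi/2$ we have $G=\pm\sinh\rho/\sinh\rho_*-1$. The other two critical points are the global maximum and minimum. These values are nonzero because $G(0,\rho)>0>G(\pi,\rho)$. So 1–3 hold.

At $x=\pi/2$, the derivative $G_x$ is a nonzero multiple of $3a_2-a_1$. The map $(b_1,b_2)\mapsto(B,B'')=(b_1-b_2,\,9b_2-b_1)$ is invertible. This gives 4.

*The limiting function for $N=3$.* Let $x_0\in(\pi,3\pi/2)$ and $\zeta=\tan x/\tan x_0$. As the coefficients vary, $G_x(x,\rho_*)/\cos^5x$ runs through all polynomials in $\zeta$ of degree at most five. The equations $A''(0)=0$ and $\partial_x^kG(x_0,\rho_*)=0$, $1\le k\le4$, say that this polynomial has no linear term and has a fourfold root at $1$. Their solutions form the line spanned by

$$(\zeta-1)^4(4\zeta+1)=X+Y,\qquad X=4\zeta^5+20\zeta^3,\qquad Y=1-10\zeta^2-15\zeta^4.$$

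For this solution,

$$G_x=\cos^5x\Big(\frac{\cosh\rho}{\cosh\rho_*}X+\frac{\sinh\rho}{\sinh\rho_*}Y\Big).\tag{5.1}$$

Put $\xi=\cos x_0$. Then

$$G_x(x_0+t,\rho_*)=\frac{\sin^4t\,\big(5\xi\sin x_0\cos t+(5\xi^2-1)\sin t\big)}{\sin^5x_0}.$$

The functions $A$ and $B$ change sign under a shift by $\pi$. Integrating over half-periods, we obtain

$$A(0)=-\frac{8\,\xi^3(5-\xi^2)}{15\sin^5x_0\cosh\rho_*},\qquad G(x_0,\rho_*)=\frac{8(5\xi^2-1)}{15\sin^5x_0}\Big(\frac{R(\xi)}{\cosh\rho_*}-1\Big),$$

where

$$R(\xi)=\frac{\xi^3(5-\xi^2)}{5\xi^2-1},\qquad R'(\xi)=-\frac{15\xi^2(1-\xi^2)^2}{(5\xi^2-1)^2}.$$

On $(-1/\sqrt5,0)$, the function $R$ decreases from $+\infty$ to $0$. So the remaining equation $G(x_0,\rho_*)=0$ has a simple root $x_0=x_*$ with $u=\cot^2x_*<1/4$. The other five equations have rank five in the coefficients, and 4 follows.

Property 1 follows from

$$16\sinh\rho_*\,B'=10(1-3u)(1+u)\cos x+(5+10u+45u^2)\cos3x+(1+10u-15u^2)\cos5x.$$

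Property 3 follows from (5.1), which shows that $A'>0$ on $(0,\pi)$ and that $A'$ has a triple zero at $0$. In particular, $|A|\le|A(0)|$. Hence, at every zero of $G$ with $\rho>0$,

$$G_\rho\sinh\rho=A(0)\cosh\rho-A(x)<0.\tag{5.2}$$

For $\rho>0$, the critical points of $G(\cdot,\rho)$ solve $-Y/X=\tanh\rho_*/\tanh\rho$. The odd function $-Y/X$ equals $1$ at $\zeta=1$, and its derivative is $60\zeta^2(1-\zeta^2)^3/X^2$. So there is exactly one negative root. Positive roots exist only for $\rho\ge\rho_*$, and they form two branches issuing from $\zeta=1$.

The negative root gives the only critical point in $(-\pi/2,0)$. Since $G_x(0,\rho)>0$, the value there is below $G(0,\rho)<0$. On each of the two branches issuing from $x_*$, the critical value starts at zero and has $\rho$-derivative $G_\rho$. By (5.2), it is negative for all $\rho>\rho_*$. The remaining critical points are the shifts of these by $\pi$, where

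$$G(x+\pi,\rho)=-G(x,\rho)-2A(0)>0.$$

This proves 2.

*Passage to large $q$.* Derivatives of $\Phi$ correspond to powers of $\mathcal D=\partial_x+g\partial_\rho$. By 4 and the implicit function theorem, for $(\rho_0,g)$ near $(\rho_*,0)$ we can solve

$$\mathcal D^kG(x_0,\rho_0)=0\quad(0\le k\le2p),\qquad \mathcal D^2G(0,0)=0\quad\text{if }N=3.$$

The coefficients and $x_0$ depend continuously on $(\rho_0,g)$. By the intermediate value theorem, there is $\rho_0=\rho_*+O(g)$ with $\rho_0/g\equiv x_0\pmod{2\pi}$. Put $s_*=\rho_0/g$. For large $q$, properties (a), (c), (d) and the first part of (b) hold by continuity.

Suppose that, along a sequence $q\to\infty$, there is another multiple zero $s\in(0,l]$. By 2 and 3, a subsequence of $(s\bmod2\pi,\,gs)$ tends to $(x_*,\rho_*)$ or to $(0,0)$. Below, $\simeq$ means equality up to a factor $1+o(1)$ in each term.

In the first case, write $s=s_*+2\pi n+t$, with $t\to0$ and $\varrho=2\pi ng\to0$. For some nonzero constants $a,b$,

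$$\Phi(s)\simeq at^{2p+1}+b\varrho,\qquad \Phi'(s)\simeq(2p+1)at^{2p}+O(\varrho).$$

Both vanish only if $t=\varrho=0$, that is, if $s=s_*$.

In the second case, write $s=2\pi n+t$, with $t\to0$ and $\rho=gs\to0$. The value $n=0$ is impossible, because $\Phi$ is even and (c) holds uniformly in $q$. So $g\le\rho$. Let $a=A^{(2p)}(0)/(2p)!$ and $b=B'(0)>0$ be computed for the limiting function, so that $aA(0)<0$. When $N=3$, the perturbed coefficients satisfy $A''(0)=O(g)$. Therefore

$$\Phi(s)\simeq at^{2p}+b\rho t+\tfrac12A(0)\rho^2,\qquad \Phi'(s)\simeq2p\,at^{2p-1}+b\rho.$$

If $\Phi'(s)=0$, then $\Phi(s)\simeq-(2p-1)at^{2p}+\frac12A(0)\rho^2\ne0$. This completes (b). ∎

## 6. Solutions with singular points of orders one and two

Fix $q$ as in Lemma 8. We shall fix a small $r>0$ and then take $\delta$ small in terms of $r$. Positive constants $c,C,K$ do not depend on $r$, $\delta$, or the cavities considered. Constants $c_r,C_r$ may also depend on $r$.

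By Rouché's theorem, each $\varepsilon\in\mathrm{Adm}$ has exactly one QN eigenvalue $\omega_j(\varepsilon)$ in a fixed neighborhood of the vertical segment from $\omega_j^0$ to the real axis. It is continuous in $\varepsilon$. Moreover, $\omega_j=\omega_j^0+O(\delta)$, and $y_j=\sin\omega_j^0s+O(\delta)$ in $W^{2,\infty}$.

Consider the following equations at a point $s_0$:

$$\Phi_k=\Phi_k'=0\ \ (k<p),\qquad \Psi_k=0\ \ (k<p-1),\qquad \Psi_{p-1}=\Phi_p.\tag{6.1}$$

For $\varepsilon\equiv1$, (3.1) gives $\Psi_k+\Phi_{k+1}\equiv\Psi_k(0)$ and $\Phi_k''=2\Psi_k(0)-4\Phi_{k+1}$. So (6.1) is linearly equivalent to the system in Lemma 8(d). Parts (b) and (c) of that lemma give

$$2\Phi_p(s_*)=\Psi_{p-1}(0)<0,\qquad \Phi_p'(s_*)\ne0.$$

For general $\varepsilon\in\mathrm{Adm}$, the functions in (6.1) change by $O(\delta)$ in the Lipschitz norm with respect to $(\gamma,s_0)$. Apply the contraction principle on a complement of the kernel of the unperturbed differential. It gives a solution

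$$(\gamma(\varepsilon),s_0(\varepsilon))=(\gamma^0,s_*)+O(\delta),$$

continuous in $\varepsilon$. From now on, $\Phi_k$ and $\Psi_k$ are formed with $\gamma(\varepsilon)$.

Put $e=\Psi_{p-1}/\Phi_p$, so that $e'=-(\varepsilon+e)\Phi_p'/\Phi_p$. Choose the sign in $t=\pm(s-s_0)$ so that $e$ increases with $t$. In the rest of this section, functions are written in terms of $t$. For $|t|\le r$,

$$\Phi_{p-1}''=2\Phi_p(e-\varepsilon),\qquad \Phi_p\le-c,\qquad e(0)=1,\qquad c\le e'\le C.\tag{6.2}$$

We use the Kakutani–Fan–Glicksberg theorem [Gl]: a set-valued self-map of a nonempty compact convex subset of a locally convex space has a fixed point if its graph is closed and its values are nonempty and convex.

The maps $\mathcal T$ below assign to $\varepsilon$ all $\tilde\varepsilon\in\mathrm{Adm}$ with prescribed values on certain open sets. These sets are defined by strict inequalities. The functions in the inequalities and the prescribed values depend continuously on $\varepsilon$ in the uniform norm. So the graphs are closed, and the theorem applies.

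**Lemma 9.** *Let $N=2$. There is $\varepsilon\in\mathrm{Adm}$ satisfying (3.2) such that $\Phi_0=0$, $\varepsilon=e$, and $|\varepsilon-1|\le\delta/2$ on an interval $I_0$ around $s_0$.*

*Proof.* Let $\mathcal T(\varepsilon)$ consist of the cavities $\tilde\varepsilon$ that obey (3.2) for $|t|>r$, with $\Phi_0$ formed from $\varepsilon$, and that satisfy, for $|t|<r$,

$$\tilde\varepsilon=\begin{cases}1+\delta,&e<1-\delta/2,\\ e,&|e-1|<\delta/2,\\ 1-\delta,&e>1+\delta/2.\end{cases}$$

Take a fixed point. By (6.1) and (6.2), $\Phi_0$ is positive on the first of these intervals, zero on the second, and negative on the third. So (3.2) holds everywhere. ∎

Now let $N=3$. For $0<t\le K\delta$, integration of (6.2) and (3.1) gives

$$\begin{gathered}|\Phi_1|+t|\Phi_1'|+t^2|\Phi_1''|\le C\delta t^2,\\ \Phi_0''=-4\Phi_1+O(\delta^2t^2),\qquad |\Phi_0|+t|\Phi_0'|\le C\delta t^4.\end{gathered}\tag{6.3}$$

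**Lemma 10.** *Let $N=3$. There is $\varepsilon\in\mathrm{Adm}$ satisfying (3.2) with the following properties.*

*(i) For some $t_-\in(-r,0)$, one has $\Phi_0=\Phi_1=0$ on $[t_-,0]$. For $-r<t<t_-$, one has $0\le\Phi_1\le C(t_--t)^3$ and $|\Phi_0|\ge c(t_--t)^5$.*

*(ii) The small positive zeros of $\Phi_0$ are simple and form an infinite sequence tending to $t=0$.*

*(iii) If $0<t<r$ and $\Phi_1(t)>0$, then $t\le K\delta$ and $|\Phi_0(t)|+t|\Phi_0'(t)|\ge c_r\delta t^4$.*

*Proof.* **Approximate solutions.** Let $\eta>0$ be small compared with $\delta$. Define $\mathcal T(\varepsilon)$ by prescribing

$$\tilde\varepsilon=\max(e,1-\delta)\ \text{ on }(-r,0),\qquad \tilde\varepsilon=1+\delta\ \text{ on }(0,\eta),$$

and the rule (3.2) elsewhere. Take a fixed point. The layer $(0,\eta)$ violates (3.2). Its purpose is to start an oscillation that survives as $\eta\to0$.

Define $t_-$ by $e(t_-)=1-\delta$. On $[t_-,0]$ we have $\Phi_1''=0$, and so $\Phi_1=\Psi_0=\Phi_0=0$. For $-r<t<t_-$, the function $\Phi_1''$ is comparable to $t_--t$, and $\Phi_0''=-4\varepsilon\Phi_1$. This gives (i). It also gives $\Phi_0<0$ there, in agreement with (3.2).

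**A lower bound independent of $\eta$.** Define $t_+$ by $e(t_+)=1+\delta/2$, so that $t_+$ is comparable to $\delta$. Put

$$L=\Phi_0\Phi_1'-\Phi_0'\Phi_1.$$

On $(0,\eta]$, direct integration gives

$$L=\tfrac23(1+\delta)\Phi_2(0)^2\delta^2t^5\big(1+O(\eta/\delta)\big).$$

On $(\eta,t_+)$, relations (3.2) and (6.2) give $\Phi_0\Phi_1''\ge c\delta|\Phi_0|$. By (6.3),

$$L'\ge c\delta|\Phi_0|+4\Phi_1^2-C\delta^3t^4.$$

For $\eta\le\tau\le t_+/2$ and $1\le\theta\le2$, rescale:

$$x(\theta)=\frac{\Phi_0(\tau\theta)}{\delta\tau^4},\qquad z(\theta)=\frac{\Phi_1(\tau\theta)}{\delta\tau^2},\qquad \ell=xz'-x'z=\frac{L(\tau\theta)}{\delta^2\tau^5}.$$

Then $|z''|\le C$ and $\ell'\ge c|x|+4z^2-C\delta$. We claim that, for a sufficiently small fixed $\kappa>0$ and $\delta\le\kappa^2$,

$$\ell(1)\ge\kappa\quad\Longrightarrow\quad \ell\ge\kappa/2\ \text{ on }[1,2]\ \text{ and }\ \ell(2)\ge32\kappa.$$

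The first conclusion is immediate. If the second fails, then $\int_1^2(|x|+z^2)\le C\kappa$. Since $z''$ is bounded, $\|z\|_{C^1}$ tends to zero with $\kappa$. For a fixed nonnegative $\chi\in C_0^\infty(1,2)$ of integral one,

$$\frac\kappa2\le\int\chi\ell=\int x(2\chi z'+\chi'z)\le C\kappa\|z\|_{C^1}.$$

This is impossible for small $\kappa$.

Induction over $\tau=2^n\eta$ gives $L\ge c\delta^2t^5$ on $(0,t_+/2)$. Let $\eta\to0$ and take a weak-* limit point $\varepsilon$. It satisfies (3.2) everywhere, (i), and the same bound for $L$. With (6.3), this yields

$$|\Phi_0|+t|\Phi_0'|\ge c\delta t^4,\qquad 0<t<t_+/2.\tag{6.4}$$

**Proof of (ii).** By (6.4), the small positive zeros are simple. Suppose that $\Phi_0$ has a constant sign for small $t>0$. Then $\varepsilon$ is constant there, and $\Phi_0^{(4)}=-4\varepsilon\Phi_1''$ has the sign opposite to that of $\Phi_0$. This is impossible, because $\Phi_0$ and its first three derivatives vanish at $0$.

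**Proof of (iii).** By (6.2), $\Phi_1''\le-ct+C\delta$ for $t>0$. So $\Phi_1(t)>0$ implies $t\le K\delta$.

Suppose that the lower bound fails. By (6.4), there are $\delta\to0$ and points $t\in[t_+/2,K\delta]$ at which $\Phi_1>0$ and $|\Phi_0|+t|\Phi_0'|=o(\delta^5)$. Along a subsequence, $\delta^{-5}\Phi_0(\delta\theta)$ and $\delta^{-3}\Phi_1(\delta\theta)$ converge in $C^1[0,K]$ to functions $x$ and $-x''/4$. The limit has zero Cauchy data and satisfies

$$x^{(4)}=b(a\theta-u),\qquad |u|\le1,\qquad u=\operatorname{sgn}x\ \text{ where }x\ne0,$$

with constants $a,b>0$. At some $\theta_1>0$ we have $x=x'=0$ and $x''\le0$.

The function $x'x''-xx'''$ is positive for small $\theta>0$, by the bound for $L$. Its derivative $(x'')^2+b(|x|-a\theta x)$ is nonnegative on $(0,1/a]$. Hence $x'x''>0$ at every zero of $x$ in $(0,1/a]$, and so $\theta_1>1/a$. Such zeros exist, by the argument used for (ii). Let $\theta_0$ be the last of them.

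If $x'(\theta_0)<0$, then $x^{(4)}\ge0$ on $(\theta_0,\theta_1)$. So $x''$ is convex, and it is nonpositive at both ends. Then $x'<0$ throughout, a contradiction.

If $x'(\theta_0)>0$, then $x'''$ is nonincreasing on $[\theta_0,1/a]$ and nondecreasing afterwards. On the other hand, $x'$ must become negative and then return to zero at $\theta_1$. Thus $x''$ is successively positive, negative, positive, and nonpositive. It follows that $x'''$ is successively negative, positive, and negative. This is again a contradiction. ∎

## 7. Global optimality

**Lemma 11.** *If $r$ and then $\delta$ are chosen small enough, the cavities of Lemmas 9 and 10 form strictly optimal pairs with $\omega=(\omega_j(\varepsilon))$.*

The proof occupies this section. Derivatives are again taken in $s$. Let $\{\tilde\omega,\tilde\varepsilon\}$ be any admissible pair with $\tilde\omega_j=\omega_j+id_j$ and $d_j\ge0$. Necessarily $\tilde\omega_j=\omega_j(\tilde\varepsilon)$, so $d=\sum d_j=O(\delta)$. Put

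$$h=\tilde\varepsilon-\varepsilon,\qquad \mathcal E=\int_0^l|\Phi_0h|=-\int_0^l\Phi_0h,\qquad \sigma=d+\sqrt{\delta\mathcal E}.$$

The two expressions for $\mathcal E$ agree by (3.2). Note that $|h|\le2\delta$ and $\sigma^2\le C\delta(d+\mathcal E)$.

### 7.1. Comparison of two cavities

Both $|y_j|$ and $|\tilde y_j|$ are comparable to $s$. Define

$$z_j=\frac1{\lambda_j}\Big(\frac{y_j'}{y_j}-\frac{\tilde y_j'}{\tilde y_j}\Big),\qquad \theta_j=\frac{\tilde\lambda_j}{\lambda_j}-1=\frac{2id_j}{\omega_j}+O(\delta d_j).$$

Then $z_j(l)=\nu d_j/\lambda_j$, and

$$(y_j\tilde y_jz_j)'=y_j\tilde y_j\,(h+\theta_j\tilde\varepsilon),\tag{7.1}$$

$$(y_j^2z_j)'=y_j^2\,(h+\theta_j\tilde\varepsilon+\lambda_jz_j^2).\tag{7.2}$$

The differentiated quantities vanish at $s=0$. In particular, (7.1) gives $z_j=O(\delta)$. For the homogeneous cavity, the boundary condition gives

$$2\omega_j^0\int_0^l\sin^2\omega_j^0s\,ds+i\nu\sin^2\omega_j^0l=\omega_j^0l.\tag{7.3}$$

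Integrating (7.2), we therefore get

$$-id_j\Big(\frac l{\omega_j}+O(\delta)\Big)=\int_0^ly_j^2h+\lambda_j\int_0^ly_j^2z_j^2.$$

Multiply by $\gamma_j$, sum, and take imaginary parts. Lemma 8(a) yields

$$cd+\mathcal E\le\mathcal Q,\qquad \mathcal Q=\int_0^l\operatorname{Im}\sum_j\lambda_jE_j^2z_j^2\,ds.\tag{7.4}$$

It remains to bound $\mathcal Q$ from above.

We need one elementary estimate. Let $f\in C^1(I)$ satisfy either $|f'|\ge a$ on the interval $I$, or $|f|\ge a|I|$ on $I$. Then

$$\Big(\int_I|h|\Big)^2\le\frac{8\delta}a\int_I|fh|.\tag{7.5}$$

Indeed, $\{|f|\le\tau\}$ has measure at most $2\tau/a$. With $m=\int_I|h|$, this gives

$$\int_I|fh|\ge\int_0^\infty(m-4\delta\tau/a)_+\,d\tau=\frac{am^2}{8\delta}.$$

### 7.2. Estimates away from the singular point

Put $f=\Phi_0/s^2$ for $0<s\le r$. If $N=2$, then $|f|\ge c$ by Lemma 8(c). If $N=3$, then (3.1) gives, with values taken at $s=0$,

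$$\Phi_0''=2\Psi_0(0)-4\Psi_1(0)s^2\big(1+O(\delta+s^2)\big),\qquad \Psi_1(0)\le-c.$$

In this case

$$f'(s)=s^{-3}\int_0^s(2\tau-s)\Phi_0''(\tau)\,d\tau\ge cs.$$

Let $r_n=2^{-n}r$, and let $\mathcal E_n$ be the integral of $|\Phi_0h|$ over $[r_{n+1},r_n]$. In both cases (7.5) applies with $a=cr_n$, and

$$\int_{r_{n+1}}^{r_n}s^2|h|\le C\sqrt{\delta r_n\mathcal E_n}.$$

By (7.1), for $r_{n+1}\le s\le r_n$,

$$s^2|z_j|\le Cr_n^3d+C\sqrt{\delta r_n}\sum_{k\ge n}2^{(n-k)/2}\sqrt{\mathcal E_k}.$$

Young's inequality for sequences gives $\int_0^rs^2|z_j|^2\le C\sigma^2$. We also get $|z_j(r)|\le C_r\sigma$.

Let $Z=(s_0-r,s_0+r)$. On $[r,l]\setminus Z$, Lemma 8(b) gives $|\Phi_0|+|\Phi_0'|\ge c_r$. Cover this set by finitely many short intervals and apply (7.5). The integral of $|h|$ over the set is then at most $C_r\sigma$. Integrating (7.1) from $s=r$ and from $s=l$, we obtain $|z_j|\le C_r\sigma$ there, including at both ends of $Z$. Thus

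$$\mathcal Q\le\mathcal Q_Z+C_r\sigma^2,\tag{7.6}$$

where $\mathcal Q_Z$ is the part of the integral over $Z$.

From now on, norms and unmarked integrals are taken over $Z$. Put

$$w(s)=\int_{s_0-r}^sh,\qquad W(s)=\int_{s_0-r}^sw.$$

### 7.3. Two resonances

By (7.2),

$$\big(y_j^2(z_j-w)\big)'=-(y_j^2)'w+O(d+\delta|z_j|).$$

Hence $\|z_j-w\|_\infty\le C_r\sigma+C\|w\|_1$. Since $\Phi_1\le-c$ on $Z$,

$$\mathcal Q_Z\le\int\Phi_1w^2+C\|w\|_1^2+C_r\sigma^2\le-(c-Cr)\|w\|_2^2+C_r\sigma^2.$$

Choose $r$ and then $\delta$ small. Inequalities (7.4) and (7.6) force $d=\mathcal E=0$ and $w=0$. So $h=0$ in $Z$. Outside $Z$ we have $\Phi_0\ne0$ almost everywhere, so $h=0$ there too.

### 7.4. Three resonances

Here $\Phi_1$ has no definite sign, and we need one more term of the expansion. Write

$$z_j=w-2m_jW+v_j,\qquad m_j=y_j'/y_j.$$

Equation (7.2) becomes

$$(y_j^2v_j)'=(y_j^2)''W+O(d+|z_j|^2).\tag{7.7}$$

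All of $z_j,w,W,v_j$ are $O(\delta)$, so $|z_j|^2\le Cw^2+C\delta(|W|+|v_j|)$.

Put $v=\max_j\|v_j\|_\infty$ and $\Sigma=C_r\sigma+\|W\|_1$, with $C_r\geq1$ as in Section 7.2. Let $s_1=s_0+r$. By (7.7),

$$v\le C\Big(\Sigma+\int w^2\Big).$$

Next, $\operatorname{Im}(\bar y_1y_1')=-\operatorname{Im}\lambda_1\int_0^s\varepsilon|y_1|^2$, so $\operatorname{Im}m_1\ge c$ on $Z$. Since $w$ and $W$ are real, the bound for $z_1(s_1)$ gives

$$|w(s_1)|+|W(s_1)|\le C(\Sigma+v).$$

Finally,

$$\int w^2=w(s_1)W(s_1)-\int Wh\le C\delta(\Sigma+v).$$

For small $\delta$, these three inequalities imply

$$v+|w(s_1)|+|W(s_1)|\le C\Sigma.\tag{7.8}$$

Let $R=\operatorname{Im}\sum\lambda_jE_j^2v_j$. Expanding the square in $\mathcal Q_Z$ gives

$$\mathcal Q_Z=\int\big(\Phi_1w^2-2\Phi_1'wW+4\Psi_1W^2+2wR\big)+O(\Sigma^2).$$

By (7.7) and (7.8), $R'=\Phi_1''W+O(\Sigma+w^2+\delta|W|)$. Also,

$$\int|W|w^2=\tfrac12(W|W|w)(s_1)-\tfrac12\int W|W|h\le C\Sigma^2+\delta\|W\|_2^2.$$

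Integrate the second and fourth terms of $\mathcal Q_Z$ by parts. The boundary terms are $O(\Sigma^2)$, and we obtain

$$\mathcal Q_Z=\int\Phi_1w^2+\int(4\Psi_1-\Phi_1'')W^2+O\big(\Sigma^2+\delta\|W\|_2^2\big).\tag{7.9}$$

The coefficient $4\Psi_1-\Phi_1''=2\Phi_2(e+\varepsilon)$ is at most $-c$.

It remains to control the first integral on the set where $\Phi_1>0$. For every interval $I\subset Z$,

$$\sup_Iw^2\le C|I|^{-3}\int_IW^2+2\Big(\int_I|h|\Big)^2,\tag{7.10}$$

because $\min_Iw^2\le C|I|^{-3}\int_IW^2$. We now use the coordinate $t$.

Suppose that $t>0$ and $\Phi_1(t)>0$. Take $I=[(1-\vartheta)t,t]$, with $\vartheta\in(0,1/2)$ small and independent of $\delta$ and $t$. By Lemma 10(iii) and (6.3), estimate (7.5) applies to $\Phi_0$ on $I$ with $a=c_r\delta t^3$. Since $\Phi_1(t)\le C\delta t^2$, (7.10) gives

$$\Phi_1(t)w(t)^2\le\frac{C_r\delta}t\int_{t/2}^t\big(W^2+|\Phi_0h|\big).$$

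Suppose that $t=t_--\tau$ with $\tau>0$. Take $I=[t,t+\tau/2]$. By Lemma 10(i), estimate (7.5) applies with $a=c\tau^4$, and

$$\Phi_1(t)w(t)^2\le\frac C\tau\int_I\big(rW^2+\delta|\Phi_0h|\big).$$

On $[t_-,0]$ we have $\Phi_1=0$. Integrating the two bounds and changing the order of integration, we get

$$\int\Phi_1w^2\le(Cr+C_r\delta)\|W\|_2^2+C_r\delta\mathcal E.$$

Also $\Sigma^2\le C_r\sigma^2+4r\|W\|_2^2$. So (7.4), (7.6), and (7.9) give

$$cd+\mathcal E+(c-Cr-C_r\delta)\|W\|_2^2\le C_r\delta(d+\mathcal E).$$

For small $r$ and then small $\delta$, this forces $d=\mathcal E=0$ and $W=0$. As in Section 7.3, $h=0$. Lemma 11 is proved. ∎

## 8. Optimal cavities that are not finite two-material stacks

**Theorem 12.** *Let $l>0$, $\varepsilon_\infty\ge1$, and $\varepsilon_0>1$ with $\varepsilon_0\ne\varepsilon_\infty$. Let $N\ge2$ and $Q_0>0$. There is $\delta_0>0$ such that, for*

$$\varepsilon_1=(1-\delta)\varepsilon_0,\qquad \varepsilon_2=(1+\delta)\varepsilon_0,\qquad 0<\delta<\delta_0,$$

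*there is a strictly optimal pair $\{\omega,\varepsilon\}$ with $N$ distinct positive frequencies, all Q-factors $\alpha_j/(2\beta_j)$ greater than $Q_0$, and the following properties.*

*(i) If $N=2$, then $\varepsilon$ has a graded layer. Moreover, $\omega$ has a neighborhood $\mathcal U\subset\mathbb C^2$ such that every optimal pair $\{\tilde\omega,\tilde\varepsilon\}$ with $\tilde\omega\in\mathcal U$ has a graded layer. Such optimal pairs exist for all frequency pairs near $(\alpha_1,\alpha_2)$.*

*(ii) If $N\ge3$, then $\varepsilon$ has a graded layer and an infinite sequence of alternating layers of permittivities $\varepsilon_1$ and $\varepsilon_2$, accumulating at one end of the graded layer.*

*Proof.* The Q-factor of $\omega_j^0$ is $(2j-1)\pi q/(2\Gamma)$, so we first take $q$ large. For $N=2$ and $N=3$, the required pairs come from Lemmas 4 and 9–11.

For $N>3$, take the cavity constructed for three frequencies and add $\omega_4(\varepsilon),\dots,\omega_N(\varepsilon)$. Any competitor equals $\varepsilon$, because of the first three resonances. For small $\delta$, this cavity has no other QN eigenvalue vertically above the added ones. So the pair remains strictly optimal.

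It remains to prove the last two statements of (i). Suppose that $\operatorname{Im}\sum\tilde\gamma_jy_j^2$ vanishes on the graded layer $I_0$ of Lemma 9. Then $\tilde\gamma$ satisfies (6.1) at $s_0$. By Lemma 8(d), these three real equations have rank three. Hence

$$\tilde\gamma\in\mathbb R\gamma.\tag{8.1}$$

Suppose that optimal pairs $\{\omega^n,\varepsilon^n\}$ without graded layers satisfy $\omega^n\to\omega$. By compactness and strict optimality, $\varepsilon^n\to\varepsilon$ in the weak-* topology. Normalize their coefficients from Lemma 2 and pass to a limit $\tilde\gamma\ne0$. The rule (3.2) passes to the limit, so (8.1) applies. The proportionality factor is positive, because the same rule holds in the homogeneous layers of $\varepsilon$.

For large $n$, we therefore have $\Phi_1^n<0$ and $\varepsilon_1<\Psi_0^n/\Phi_1^n<\varepsilon_2$ on $I_0$. By (3.1) and (3.2), $(\Phi_0^n)^2$ is convex on $I_0$. Since there is no graded layer, it has at most one zero there. So $\varepsilon^n$ is two-valued on $I_0$ with at most one jump. Its weak-* limit has the same property, a contradiction. This gives the neighborhood $\mathcal U$.

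Finally, all sufficiently small bounded perturbations $h$ supported in $I_0$ are admissible. By the first-order formula of [K2] and (7.3), the derivative of $\omega_j$ in the direction $h$ is $-\kappa_j\int y_j^2h$, where

$$\kappa_j=\frac{\omega_j^2}{2\omega_j\int_0^l\varepsilon y_j^2+i\nu y_j(l)^2}=\frac{\omega_j}l+O(\delta).$$

The real parts of these derivatives cover $\mathbb R^2$. Otherwise $\operatorname{Im}\sum i\mu_j\kappa_jy_j^2=0$ on $I_0$ for some real $\mu\ne0$. Then (8.1) would give $\operatorname{Re}(\gamma_j/\omega_j)=O(\delta)$, contrary to Lemma 8(a).

By the inverse function theorem, every frequency pair $\alpha'$ near $\alpha$ belongs to an admissible pair $\{\omega',\varepsilon'\}$, with $\omega'\to\omega$ as $\alpha'\to\alpha$. Lemma 1 gives an optimal pair with $\tilde\omega\preceq\omega'$. By compactness and strict optimality, $\tilde\omega\to\omega$ as well. So $\tilde\omega\in\mathcal U$ when $\alpha'$ is close to $\alpha$. ∎

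## 9. Conclusions

The description of optimal cavities as finite stacks of two extreme materials is special to a single resonance. With $N$ resonances, the switching function can have singular points of order up to $N-1$. On an interval of such points, the modes themselves determine an analytic permittivity profile.

For two resonances and arbitrary material bounds, an optimal cavity has finitely many layers. At small contrast, and with an outer permittivity outside the admissible range, a graded layer can be unavoidable, and this occurs on an open set of frequency pairs. In the same regime, there are specifications for three or more resonances that are met by exactly one cavity, and that cavity has infinitely many layers. Both thresholds are therefore sharp.

We have not shown that these effects occur for every choice of materials, or that the infinite layering is stable under changes of the specification. For $N\ge3$, the set not covered by layers is nowhere dense, but we do not know whether it is always countable.
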